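# Counting Outlasts Case Splitting on Large Random Sudokus and Latin Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Logics of limited belief rest on the hypothesis that unit propagation and a few case splits settle most questions of interest. We examine this hypothesis on large random puzzles. Take any completed $n\times n$ Sudoku or Latin square and erase its cells independently, so that a blank retains on average a fixed number $\lambda$ of wrong candidates as $n\to\infty$. At an explicit threshold for $\lambda$, the fraction of blanks filled by unit propagation drops from 1 to below 0.12 for Sudoku and below 0.27 for Latin squares. On either side of the threshold, $n^\delta$ nested case splits add only a vanishing fraction, and so do resolution proofs of length $\exp(n^\delta)$. Here $\delta<1/6$ for Sudoku and $\delta<1/2$ for Latin squares. Yet in a nonempty interval just above the threshold, linear programming proves the values of all but a vanishing fraction of the blanks. Both results hold with high probability, and they extend to all exact-cover problems that meet certain degree and codegree conditions.

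## 1 Introduction

An agent with bounded resources has to decide which inferences are worth drawing. Logics of limited belief [Liu et al., 2004; Schwering, 2017] make unit propagation free and allow $k$ nested case splits at *belief level* $k$. The cost of these levels is well understood in the quantifier-free case [Chen et al., 2018]. Their benefit is less clear. Schwering's experiments with Sudoku and Minesweeper suggest that small levels go a long way. How much do splits add on large typical problems, and could another sound method do better?

A small example shows the alternative. Suppose three cells of a Sudoku row can only hold 1, 2 or 3. Then no fourth cell of the row holds 1. We can prove this by trying the cases. We can also count: three cells use up three symbols. With many cells in place of three, this is the pigeonhole principle, which needs exponentially long resolution proofs [Haken, 1985]. Such a designed example does not tell us whether counting ever matters in a typical puzzle.

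Latin squares with random holes are a standard benchmark, and their phase transition was studied experimentally by Achlioptas et al. [2000]. Similar experiments exist for Sudoku [Ansótegui et al., 2011; Prates and Lamb, 2018], and the depth of deduction has recently been studied for an analogue on random graphs [arXiv:2612.12049]. Closest to our work, Adomaityte et al. [2022] use the cavity method to analyse matchings planted in hypergraphs with independent edges. Equation (1) below is their pruning equation. Linear programming is known to subsume the elementary Sudoku rules [Provan, 2009].

We prove two results about puzzles obtained by independent erasure from an arbitrary completed grid.

- Firstly, we determine the asymptotic fraction of blanks that limited belief can fill, at every fixed density except the threshold itself. The fraction is the same at level 0 and at level $n^\delta$, for $\delta<1/6$ in Sudoku and $\delta<1/2$ in Latin squares. It is also the same for resolution proofs of length $\exp(n^\delta)$, which covers clause learning.
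- Secondly, we show that linear programming continues to solve almost the whole puzzle in a nonempty interval beyond this threshold. In that interval most blanks have a polynomial-time proof by counting and no short proof by cases.

Both statements are asymptotic and concern fractions of cells. They do not contradict experiments on $9\times9$ grids.

Section 2 introduces the puzzles and the reasoners. Sections 3 and 4 present the two results. Full proofs are in the appendix.

## 2 A Model of Random Puzzles

### 2.1 The Puzzles

**Definition 1 (Grid)** Fix $r\ge3$. A *grid* consists of finitely many *candidates* and a family of sets of candidates, called *constraints*, such that each candidate lies in exactly $r$ constraints. Some candidates are designated as *cells*, and every constraint contains exactly one cell, its *owner*. The other candidates are *decoys*. The *support* $\bar e$ of a decoy $e$ is the set of owners of its constraints. A decoy is *proper* when $|\bar e|=r$.

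In a Latin square, the candidate $(i,j,s)$ says that position $(i,j)$ holds symbol $s$, and the cells are the true candidates. There is a constraint for each position, each row and symbol, and each column and symbol, so $r=3$. Sudoku adds one for each box and symbol, so $r=4$.

**Definition 2 (Regularity)** Let $\kappa>0$. A sequence of grids with $n^{O(1)}$ candidates is *$\kappa$-regular* when, uniformly:

- **(R1)** Every constraint contains $(1+o(1))n$ proper decoys.
- **(R2)** For every nonempty set $S$ of cells and $1\le i\le r-2$, there are $O(n^{i/(r-1)-(r-1-i)\kappa})$ decoys whose support consists of $S$ and $i$ further cells.
- **(R3)** No decoy's support is contained in another's. For any cells $u,u'$, there are $O(n^{1-\kappa})$ pairs of distinct proper decoys with $u\in\bar e$, $u'\in\bar e'$ and $\bar e\setminus\{u\}=\bar e'\setminus\{u'\}$.

Conditions of this kind appear in [Bennett and Bohman, 2016].

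**Proposition 3** *Every sequence of $n\times n$ Latin squares is $\frac12$-regular. Every sequence of completed $n\times n$ Sudokus with $\sqrt n\times\sqrt n$ boxes is $\frac16$-regular.*

Fix $\lambda>0$. The *puzzle of density $\lambda$* makes each cell *blank* independently with probability $q=(\lambda/n)^{1/(r-1)}$. The other cells are *clues*. A decoy is *open* when its support is blank, that is, when no clue rules it out. A constraint owned by a blank thus contains about $\lambda$ open decoys on average. We write *whp* for "with probability tending to 1 as $n\to\infty$."

### 2.2 The Reasoners

The knowledge base $\phi$ has one atom per candidate and a unit clause per clue. For each constraint it has an at-least-one clause and all binary at-most-one clauses. Our lower bounds also apply when some of these clauses are omitted.

For Sudoku and Latin squares, Schwering's logic writes the atom $(i,j,s)$ as $\mathrm{value}(i,j)=s$. A literal is believed at level 0 when unit propagation yields a clause that subsumes it. It is believed at level $k+1$ when, for some term $t$ and every value $s$, it is believed at level $k$ after adding $t=s$. The *level-$k$ agent* repeatedly adds to $\phi$ any literal over the candidates that it believes at level $k$.

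A *derivation* is a sequence of clauses, each of which belongs to $\phi$ or follows logically from at most two earlier ones. This includes resolution, and hence clause learning up to a polynomial factor [Beame et al., 2004].

**Proposition 4** *Every literal found by the level-$k$ agent has a derivation of length $n^{O(k+1)}$.*

A *fractional solution* gives the candidates weights $x\ge0$ such that clues have weight 1 and every constraint has total weight 1. *Counting proves* a cell $v$ when $x_v=1$ in every fractional solution. Counting is sound, and linear programming decides it in polynomial time.

## 3 The Reach of Case Splitting

Put $d=(r-1)^2$, and let $z=z(\lambda)$ be the largest solution in $[0,1]$ of
$$z=1-\exp(-\lambda z^d).\tag{1}$$
It is positive exactly when $\lambda$ is at least
$$\lambda_r=\min_{0<y<1}\frac{-\ln(1-y)}{y^d}.$$

**Theorem 5** *Consider a $\kappa$-regular sequence of grids, and fix $\lambda\ne\lambda_r$ and $0<\delta<\kappa$. Then whp:*

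1. *unit propagation derives a fraction $1-z^r+o(1)$ of the blanks;*
2. *the fraction of blanks that have a derivation of length at most $\exp(n^\delta)$ is also $1-z^r+o(1)$.*

Applying Theorem 5 with a slightly larger $\delta$, Proposition 4 gives the following.

**Corollary 6** *For Sudoku and Latin squares, under the same assumptions, the level-$k$ agent whp leaves a fraction $z^r+o(1)$ of the blanks unfilled, for every $0\le k\le n^\delta$.*

| | $\lambda_r$ | blanks at the threshold | $z^r$ at the threshold |
|---|---|---|---|
| Latin squares | 3.509 | $1.873\,n^{3/2}$ | 0.737 |
| Sudoku | 4.612 | $1.665\,n^{5/3}$ | 0.882 |

The idea is that once unit propagation has stalled, a further assumption triggers only a subcritical chain of inferences. A local contradiction therefore needs a number of assumptions nearly proportional to its size. Forcing paths play a similar role in [Molloy and Salavatipour, 2007]. To bound proof length, we combine the clause measure of Ben-Sasson and Wigderson [2001] with a random restriction in the spirit of Beame and Pitassi [1996].

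## 4 The Reach of Counting

**Theorem 7** *For every $r\ge3$ there is a $\lambda_r^+>\lambda_r$ with the following property. For every $\kappa$-regular sequence of grids and every fixed $\lambda\le\lambda_r^+$, counting whp proves a fraction $1-o(1)$ of the blanks.*

**Corollary 8** *Fix $\lambda_r<\lambda\le\lambda_r^+$. In Sudoku, whp more than 88% of the blanks are proved by counting but have no derivation of length $\exp(n^\delta)$, for any fixed $\delta<1/6$. In Latin squares the same holds with 73% and $\delta<1/2$.*

The certificates behind Theorem 7 are simple to describe. A *potential* $\pi$ gives each constraint a number in $[-1,1]$ such that the $r$ numbers at each cell sum to zero. Write $\pi(e)=\sum_{p\ni e}\pi(p)$. The decoys in any constraint of $v$ have total weight $1-x_v$, so every fractional solution satisfies
$$\sum_{\text{decoys }e}x_e\,\pi(e)=0.\tag{2}$$
We thus want a potential that is positive on the decoys that unit propagation leaves.

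We find one by projecting a Gaussian vector onto the potentials that are nonnegative on these decoys. By symmetry, a fraction $1/r$ of the new decoys between unfilled cells is satisfied for free. Near $\lambda_r$, this leaves too few binding inequalities to make the projection vanish. The resulting slack restarts the stalled propagation. The argument draws on the statistical dimension of cones [Amelunxen et al., 2014], leave-one-out counting [Gärtner and Welzl, 2001], and random pinning [Montanari, 2008].

## 5 Conclusion

On these random puzzles, case splits up to a fixed power of $n$ do not move the threshold of unit propagation, whereas counting does. This is a reason to consider logics of limited belief that can add up equations.

Our proof gives only a narrow interval above $\lambda_r$, and we do not determine where counting fails. The optimal exponent in Theorem 5 also remains open.

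# Appendix: Proofs

Appendix A compares a puzzle with a random tree. Appendix B proves Theorem 5, and Appendix C proves Theorem 7.

## A Basics

*Proof of Proposition 3.* The support of a decoy $(i,j,s)$ consists of the cell at $(i,j)$, which does not carry $s$, and the cells carrying $s$ in its row, its column and, for Sudoku, its box. The row and column cells differ. So $s$ is the only repeated symbol in the support, and $(i,j)$ is the only position without it. This gives the first part of (R3). Any two of the first three cells determine the decoy once their roles are given.

For Latin squares, (R1) and (R2) follow. Suppose two decoys share two cells. By the symmetry between rows, columns and symbols, we may take these to be $(i,j,s)$ and $(i,j',s')$. The decoys are then $(i,j,s')$ and $(i,j',s)$. Their third cells reveal $j,s,j',s'$ and hence $i$. This gives (R3).

In Sudoku, a decoy is improper when its box cell equals its row or column cell. This holds for $2(\sqrt n-1)$ decoys per constraint. Any three roles determine a decoy, and any two leave at most $\sqrt n$ choices. This gives (R1) and (R2). Finally, three cells of a proper support determine the decoy even without their roles. This is clear if one of them does not carry $s$. Otherwise the row and box cells are the only two in a common row of boxes, and the column and box cells are the only two in a common column of boxes. This gives (R3). ∎

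*Proof of Proposition 4.* Drop splits on terms that do not occur in $\phi$, and branches whose value is not a symbol. At most $n^k$ leaves remain. At each leaf, polynomially many propagation steps yield the goal or a contradiction. Conflicts between two values of one term are handled by at-most-one clauses. Adding the negated assumptions to each step gives a derivation. Merge the branches of each split using the at-least-one clause of its position. The agent repeats this at most $2n^3$ times. ∎

### A.1 Sparsity

Fix a $\kappa$-regular sequence, $\lambda$, and $0<\delta<\kappa$. Put $M=n^{(\delta+\kappa)/2}$ and $\nu=Mn^{-\kappa}$. Let $h$ be the expected number of blanks. By (R1) and (R2), $h=\Omega(n^\kappa)$, so whp there are $(1+o(1))h$ blanks.

The *incidence graph* joins each decoy to the cells of its support. Distances count decoys. For a connected set $E$ of decoys, $W(E)$ is the union of their supports, or a single cell if $E$ is empty. The *excess* of $E$ is
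$$\mathrm{ex}(E)=(r-1)|E|+1-|W(E)|.$$
It equals the cycle rank of the incidence graph plus $\sum_{e\in E}(r-|\bar e|)$.

**Definition 9** An *extension* of a set $W$ at $v\in W$ is a decoy $e$ with $v\in\bar e\not\subseteq W$. Its *weight* is $q^{|\bar e\setminus W|}$. It is *ordinary* if it has $r-1$ new cells and no other support lies inside $W\cup\bar e$ but not inside $W$.

**Lemma 10** *If $|W|\le rM$, the extensions at $v$ have total weight at most $r\lambda+o(1)$. Those that are not ordinary have total weight $O(\nu)$.*

*Proof.* Extensions with $r-1$ new cells have weight at most $r\lambda+o(1)$ by (R1). For $i\le r-2$ new cells there are $O(M^{r-1-i})$ choices of $\bar e\cap W$, so (R2) gives weight $O(\nu^{r-1-i})$.

Now let $e$ have $r-1$ new cells, and let another support $\bar e'\subseteq W\cup\bar e$ contain $i\ge1$ of them. It meets $W$ by (R3). If $i=r-1$, then (R3) leaves $O(Mn^{1-\kappa})$ choices for $e$. Otherwise choose $\bar e'\cap W$ in $O(M^{r-1})$ ways and apply (R2) first to $e'$ and then to $e$. This leaves $O(M^{r-1}n^{1-(r-1)\kappa})$ choices. Each has weight $\lambda/n$. ∎

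To *grow* $E$ from $v\in W(E)$, keep a list of cells, initially $v$, and work through it in order. At each cell, add one by one the decoys of $E$ that are still extensions there, and append their new cells. In $s$ steps, the list positions of the starting cells form one of at most $2^{rs}$ nondecreasing sequences. Given that $v$ is blank, the expected number of all-blank growths with $s$ steps, $j$ of them not ordinary, is therefore at most
$$C^s\nu^j\tag{3}$$
for a constant $C$.

**Lemma 11** *Fix $0<\gamma\le1/3$. Then whp:*

1. *every cell lies in the supports of at most $\Delta=O(\log n/\log\log n)$ open decoys;*
2. *every connected set $E$ of at most $M$ open decoys has $\mathrm{ex}(E)\le\gamma(|E|+\log n)$;*
3. *all but $o(h)$ blanks $v$ are* good*, meaning that every such $E$ with $v\in W(E)$ has $\mathrm{ex}(E)\le\gamma|E|$.*

*Proof.* Let $S\ne\emptyset$ and $1\le i\le r-2$. By (R2), the probability that $B$ open supports consist of $S$ and pairwise disjoint $i$-sets is $O(n^{-\kappa B})$. For a large constant $B$, whp this happens nowhere. Any family of more than $\ell!\,B^\ell$ distinct $\ell$-sets contains $B$ sets whose pairwise intersections all coincide [Erdős and Rado, 1960]. So each cell lies in $O(1)$ improper open supports, and each pair of cells lies in $O(1)$ open supports.

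The probability that $j$ proper open supports meet pairwise exactly in $v$ is at most $(r\lambda+1)^j/j!$. Whp every such family thus has size $O(\log n/\log\log n)$. A maximal family meets every other proper open support through $v$ in a second cell. This proves part 1.

In a growth of $E$, an ordinary step completes one support and adds $r-1$ cells. Any other step completes at most $r\Delta$ open supports. So $\mathrm{ex}(E)>\gamma(|E|+\xi)$ forces $j>\gamma(s+\xi)/(r^2\Delta)$, and then $\nu^j\le\exp(-\Omega((s+\xi)\log\log n))$. Summing (3) over these $s,j$ gives $n^{-\omega(1)}$ for $\xi=\log n$ and $o(1)$ for $\xi=0$. ∎

From now on, all events about the puzzle are intersected with the event of Lemma 11.

For a set $D$ of blanks, let $\psi(D)$ be the number of supports inside $D$ minus $\frac34|D|$. Connect the cells of $D$ through these supports. Let $X$ maximise $\psi$ among the sets whose components have at most $n^\delta$ cells. Then
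$$\text{every }D\subseteq X\text{ meets at least }\tfrac34|D|\text{ supports inside }X.\tag{4}$$
The decoy set $F$ of a component of $X$ therefore has $\mathrm{ex}(F)\ge\frac23|F|$. By Lemma 11, $|F|\le\log n$ and no cell of $X$ is good. In particular $|X|=o(h)$.

### A.2 Branches

Let $\mathbb T$ be the following random tree, rooted at a cell. Every cell owns $r$ constraints. Each constraint independently receives a Poisson($\lambda$) number of new decoys. Each new decoy has $r-1$ new cells and lies in one constraint of each.

**Definition 12** Let $p$ be a constraint owned by a cell in a set $W$ of blanks. Its *branch* of depth $T$ is the union of the non-backtracking walks that start at its owner, first take a decoy of $p$ whose support is not inside $W$, and pass at most $T$ decoys, all open. A set of constraints is *clean* if its branches are trees of proper decoys that meet $W$ and each other only in their roots. A blank $v$ is *$T$-normal* if its constraints are clean for $W=\{v\}$.

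**Lemma 13** *Fix $T$ and $\gamma\le1/(8rT+4)$. Let $E$ be a connected set of at most $n^{\delta+o(1)}$ open decoys, and let $W=W(E)$. Put $\xi=0$ if $W$ contains a good cell, and $\xi=\log n$ otherwise. One can discard at most $4r\gamma(|E|+\xi)$ constraints owned by $W$ so that the remaining ones are clean, their branches avoid $X\setminus W$, and their decoys with support inside $W$ belong to $E$.*

*Proof.* Discard the constraints that violate these requirements on their own. Then discard those whose branches still meet another branch outside $W$. For each of the $b$ discarded constraints, choose one or two witnessing walks, stopped at the first violation. Let $E'$ consist of $E$, these walks, and the components of $X$ in which they end.

Contract $E\cup W$ to one vertex in the incidence graph of $E'$. The first edge of a witnessing walk cannot lead into a pendant tree of proper decoys. For a walk ending in $X$, this is because the cells of that component in the tree would violate (4). A piece attached to the contracted vertex by $j$ edges contributes at least $j/2$ to the excess, unless it is such a pendant tree. Each edge serves at most $r$ constraints, so $b\le2r\,\mathrm{ex}(E')$.

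The added components of $X$ are disjoint and so have at most $\frac32\mathrm{ex}(E')$ decoys in total. Hence $|E'|\le|E|+(4rT+2)\,\mathrm{ex}(E')$. Also $|E'|\le n^{\delta+o(1)}$, so Lemma 11 gives $\mathrm{ex}(E')\le2\gamma(|E|+\xi)$. ∎

**Lemma 14** *Fix $T$. Let $Q$ be a set of constraints owned by a set $W$ of at most $n^{\delta+o(1)}$ cells. For each $p\in Q$, fix a property of depth-$T$ branches that has probability $w_p$ in $\mathbb T$. Given that $W$ is blank, the probability that $Q$ is clean and all these properties hold is at most $\prod_{p\in Q}(w_p+o(1))$, with a uniform $o(1)$.*

*Proof.* Fix possible branches. Together with $W$ they cover a set $W'$, and $|W'|\le M$ by the degree bound. Let $k$ be the number of constraints whose open decoys they list completely. None of these constraints may contain an open proper decoy that meets $W'$ only in the owner.

Given that $W'$ is blank, (R1) and (R2) show that the expected number of such decoys is $\mu=(\lambda+o(1))k$. Let $\bar\Delta$ be the expected number of ordered pairs of them that share cells outside $W'$. Choose the owner for the second decoy in at most $M$ ways. Apply (R3) if the two share $r-1$ such cells, and (R2) otherwise. This gives $\bar\Delta=O(\nu k)$. By Janson's inequality [Janson et al., 2000], there are no such decoys with probability at most $\exp(-\mu+\bar\Delta)=\exp(-(\lambda+o(1))k)$.

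Now sum over the branches of a given shape. A constraint with $j$ new decoys contributes at most $(\lambda+o(1))^j/j!$ for choosing them and making their cells blank. So we obtain the probability of the shape in $\mathbb T$, up to a factor $1+o(1)$ per vertex. The size of a depth-$T$ branch in $\mathbb T$ has finite exponential moments. Summing over shapes proves the lemma. ∎

**Corollary 15** *For fixed $T$, the empirical distribution of the depth-$T$ neighbourhoods of the blanks converges in probability to that of $\mathbb T$.*

*Proof.* Good cells are $T$-normal when $\gamma$ is small. Lemma 14 with $|W|=1$ bounds the expected frequency of each tree from above. These bounds sum to 1, so they are asymptotically exact. The case $|W|=2$ gives the second moment, since each neighbourhood meets only $n^{o(1)}$ others. ∎

## B Case Split Lower Bounds

### B.1 Heights

Let $f(y)=1-\exp(-\lambda y^d)$, $z_0=1$ and $z_{t+1}=f(z_t)$. Then $z_t$ decreases strictly to $z$.

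The function $-\ln(1-y)/y^d=\sum_{j\ge1}y^{j-d}/j$ is strictly convex on $(0,1)$ and diverges at both ends. So for $\lambda>\lambda_r$, the map $f$ has exactly two positive fixed points $z_-<z$. They merge as $\lambda\downarrow\lambda_r$, and $f(y)<y$ on $(0,z_-)$. The convex function has positive derivative at $z$, which means
$$d\lambda z^{d-1}(1-z)<1.\tag{5}$$

**Definition 16** For a proper decoy $e$ in a constraint $p$, the *outer constraints* are the $d$ constraints that do not contain $e$ and are owned by cells of $\bar e$ other than the owner of $p$. Every constraint has *height* at least 0. It has height at least $t+1$ if it contains an open proper decoy whose outer constraints all have height at least $t$. Given $T$, let $K$ be the set of blanks all of whose constraints have height at least $T$. A decoy is *live* if it is proper and its support lies in $K$.

In $\mathbb T$, a branch has height at least $t$ with probability $z_t$. Hence $|K|=(z_T^r+o(1))h$ whp.

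**Lemma 17**

1. *Every $T$-normal blank outside $K$ is derived by unit propagation and proved by counting.*
2. *An open proper decoy in a constraint owned by $K$ is live iff its outer constraints have height at least $T$.*

*Proof.* For part 1, use induction on the height of a constraint of height below $T$. Each of its decoys has in its support a clue or the owner of an outer constraint of smaller height. So all its decoys are refuted, and have weight zero.

In part 2, one direction is immediate. For the other, all constraints owned by $\bar e$ that do not contain $e$ have height at least $T$. So $e$ itself gives those that contain it height at least $T+1$. ∎

### B.2 Minimal Contradictions

Make all cells outside $K$ true and all decoys that are not live false. What remains of $\phi$ is one *condition* for each $v\in K$: every constraint of $v$ has exactly one true member among $v$ and its live decoys.

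A set $P\subseteq K$ *refutes* a partial assignment $\alpha$ if no extension of $\alpha$ satisfies the conditions of $P$. A cell is *touched* if $\alpha$ assigns a variable of its condition. Put $m=n^\delta$, and call $\alpha$ *safe* if no set of at most $m$ cells refutes it. Let $\eta=z_T-z_{T+1}$.

**Lemma 18** *Let $\lambda>\lambda_r$. There is a constant $C$ such that for every large fixed $T$:*

1. *Whp, for all $\alpha$, every minimal refuting set $P$ with $|P|\le m$ and $a$ touched cells has $|P|\le C(a+\log n)$.*
2. *The expected number of $v\in K$ for which "$v$ is false" is unsafe is at most $(C\eta+o(1))h$.*

*Proof.* We describe the shape of a minimal $P$ and then count shapes.

*Shape.* Let $E$ be the set of live decoys with at least two cells in $P$, and let $s=|E|$. Let $\Gamma$ be the incidence graph on $P\cup E$. It is connected by minimality. Also $a\ge1$, because the completed grid satisfies every condition.

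Call a constraint *empty* if it has no live decoy, and *tight* if it has exactly one. Call a cell *plain* if it is untouched and has no empty constraint. The condition of a plain cell can be satisfied whatever the value of any one decoy. By minimality, plain cells have degree at least 2 in $\Gamma$.

Consider a path $e_0,v_1,e_1,\dots,v_j,e_j$ whose inner vertices have degree 2 and whose cells are plain. Call $v_i$ *forward* if its constraint containing $e_i$ is tight, and *backward* if its constraint containing $e_{i-1}$ is tight. The condition of $v_i$ permits the following values of $(e_{i-1},e_i)$:

- $00$ always;
- $10$ unless $v_i$ is forward;
- $01$ unless $v_i$ is backward;
- $11$ if $v_i$ is forward or backward.

Take the longest forward prefix and the longest backward suffix. Suppose at least two cells lie between them. Then any values of $e_0$ and $e_j$ extend over the path: copy them along the prefix and suffix, and put 0 in between. This contradicts minimality. So after deleting at most one cell, the path splits into a forward path and a backward path.

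Apply Lemma 13 to $E$ with depth $T+1$. Call the cells of $W(E)\setminus P$ *side cells*. The following vertices of $\Gamma$ are *special*:

- cells that are not plain or own a discarded constraint;
- vertices of degree at least 3;
- decoys with a side cell that owns a discarded constraint or lies in another support of $E$.

Let $\sigma$ count the empty constraints owned by $P$ that were not discarded. Put $L=a+\sigma+\gamma(s+\xi)$. The graph $\Gamma$ has $O(L)$ leaves and cycle rank $O(L)$. At most $2\,\mathrm{ex}(E)$ decoys have a shared side cell. So the special vertices have total degree $O(L)$.

It follows that $E$ can be partitioned into $O(L)$ *threads*. A thread is a single decoy, or a forward or backward path without special vertices that begins and ends with a decoy. The implied constants depend only on $r$.

*Counting.* Grow $E$ from a touched cell $v$, adding a whole thread at each step. Skip single decoys that have no new cell. The inner and side cells of a longer thread belong to no other thread. So a thread is entered at an end, and all its decoys but the last bring $r-1$ new cells. Only cells brought by last decoys need to enter the list. Hence there are $2^{O(L)}$ choices for the starting cells and for the $\sigma$ empty constraints.

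Consider a decoy that is not last in its thread, together with the next cell. Given its starting constraint, the decoy contributes weight at most $\lambda+o(1)$. There are $d$ choices for the next cell and the next starting constraint. Moreover, $d$ branches have prescribed properties.

- There are $r-1$ constraints at each of the $r-2$ side cells, and $r-2$ at the next cell, that contain no decoy of $E$. These $d-1$ branches have height at least $T$.
- The branch of the tight constraint at the next cell has height at most $T$, by Lemma 17.

In Lemma 14, this pair thus contributes a factor
$$\rho=d\lambda z_T^{d-1}(1-z_{T+1})+o(1).$$
By (5), there is a $\theta>1$ such that $\theta\rho$ stays bounded away from 1 for all large $T$. The last decoy of a thread contributes $O(1)$ by Lemma 10. So a thread, summed over its length, contributes $O(1)$ even with an extra factor $\theta$ per decoy.

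By Lemma 17, an empty constraint has height exactly $T$. Each of the $\sigma$ empty constraints therefore contributes at most $2\eta$. All constraints used are distinct and form a clean set.

Given that $v$ is blank, a shape with parameters $a,\sigma,s$ thus exists with probability at most
$$\theta^{-s}C_1^{L}(2\eta)^\sigma.$$
Here $C_1$ is independent of $T$ and $\gamma$, and no union bound over $\alpha$ is needed. Choose $T$ with $2C_1\eta\le\frac12$. Then choose $\gamma$ so small that the bound is at most
$$\theta^{-s/2}\,C_1^a\,2^{\xi}\,(2C_1\eta)^\sigma.\tag{6}$$

For part 1, sum (6) over $v,a,\sigma$ and $s\ge C'(a+\log n)$. The result is $o(1)$ for large $C'$. Finally, $|P|\le rs+1$.

For part 2, we may assume that $v$ is good, so $a=1$ and $\xi=0$. The terms with $\sigma\ge1$ sum to $O(\eta)$. Suppose $\sigma=0$ and $s<1/(4r\gamma)$. Then nothing is discarded, and $\Gamma$ is a tree whose only possible leaf is $v$. So $P=\{v\}$ and $v$ has no empty constraint, which means that $P$ does not refute $\alpha$. The remaining terms sum to at most $\eta$ when $\gamma$ is small. ∎

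### B.3 Proof Length

**Lemma 19** *Assume the conclusion of Lemma 18(1). If $v\in K$ and "$v$ is false" is safe, then every derivation of $v$ has length at least $\exp(n^{\delta-o(1)})$.*

*Proof.* Restrict a given derivation to the $N$ remaining variables. Since $K$ refutes "$v$ is false," we have $N>m$. Put $\varepsilon=\exp(-\sqrt{\log n})$.

Start with the assignment $\beta$ that makes $v$ false. Draw $\lceil\varepsilon N\rceil$ literals independently and uniformly. A literal is *available* if its variable is unassigned and making it true keeps $\beta$ safe. Each drawn literal that is available is made true.

There are at most $n^{O(1)}(\log n)^s$ connected sets of $s$ cells in $K$. The conditions of each mention at most $s\log n$ variables. At least $j=\lceil s/(2Cr)+\log n\rceil$ draws hit these variables with probability at most $(6\varepsilon s\log n/j)^j\le\varepsilon^{j/2}$. So with probability at least $\frac12$, the final $\beta$ touches at most $s/(2C)+O(\log n)$ cells of every such set.

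Assume this event. By Lemma 18, every minimal $P$ with $|P|\le m$ that refutes an extension $\beta\cup\alpha$ satisfies
$$|P|\le C'(|\alpha|+\log n).\tag{7}$$

Let $\mu(c)$ be the least number of cells whose conditions, together with $\beta$, entail the clause $c$. Initial clauses have $\mu\le1$, the last clause has $\mu>m$, and $\mu$ is subadditive along the derivation. So some clause $c$ has $m'<\mu(c)\le2m'$, where $m'=m/\log^3n$. This clause is neither a tautology nor satisfied by $\beta$.

Take a set $P$ that witnesses $\mu(c)$. Consider the at most $2m'\log n$ literals of $c$ whose variables are unassigned and occur in the conditions of $P$. By (7), each unavailable one is refuted under $\beta$ by $O(\log n)$ cells. Add these cells to $P$. The result has at most $m$ cells and refutes $\beta\cup\alpha$, where $\alpha$ falsifies only the available literals. A minimal refuting subset still entails $c$ under $\beta$, so it has more than $m'$ cells. By (7), $c$ has at least $w=m'/(2C')$ available literals.

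These literals were available at every earlier draw, yet no available literal of $c$ was drawn. For a fixed clause, this has probability at most $(1-w/2N)^{\varepsilon N}\le\exp(-\varepsilon w/2)$. So the derivation has at least $\frac12\exp(\varepsilon w/2)$ clauses. ∎

*Proof of Theorem 5.* By Lemma 17 and Corollary 15, unit propagation derives a fraction at least $1-z_T^r-o(1)$ of the blanks, for every $T$. This settles $\lambda<\lambda_r$.

For $\lambda>\lambda_r$, apply Lemmas 18 and 19 with an exponent between $\delta$ and $\kappa$. The blanks with short derivations lie outside $K$, apart from an expected $(C\eta+o(1))h$ exceptions. Since $z_T\ge z$ and $\eta\to0$ as $T\to\infty$, Markov's inequality gives the matching upper bound. ∎

## C Counting Certificates

We first construct a potential on $\mathbb T$ and then carry it over to the puzzles. The construction uses an auxiliary model $G$ with $N$ cells, all blank, each owning $r$ constraints. Every set of $r$ constraints with distinct owners receives a decoy independently. The probability is chosen so that a constraint has $\lambda+o(1)$ decoys on average.

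The usual breadth-first exploration shows that the empirical neighbourhood distribution of $G$ converges in probability to that of $\mathbb T$. By independence, the view from a typical decoy is the view from a uniformly random decoy added to $G$.

We use two standard consequences of the mass-transport principle for local limits [Aldous and Lyons, 2007]. A property that almost surely holds at the root almost surely holds everywhere. Conditional expectation of marks, given the underlying graph, commutes with moving the root.

### C.1 A Nonzero Potential

*Pin* each cell of $G$ independently with probability $\varepsilon$, and let $Z$ be the set of pinned cells. Give each cell an independent standard Gaussian vector $g_v$ in the zero-sum subspace of $\mathbb R^r$. Consider the potentials that vanish outside $K\setminus Z$ and are nonnegative on all live decoys. Let $\pi$ be the Euclidean projection of $g$ onto this convex set.

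**Lemma 20** *There is a $c\in(0,1)$, depending only on $r$, such that the following holds for $\lambda>\lambda_r$ close enough to $\lambda_r$, small $\varepsilon>0$, large $T$, and large $N$. With probability at least $c$, at least a fraction $c$ of the constraints have $\pi(p)\ge c$.*

*Proof.* For $b>0$, let $\pi_b$ minimise
$$\|\pi-g\|^2+b\sum_{e\text{ live}}\min\{0,\pi(e)\}^2$$
over the potentials that vanish outside $K\setminus Z$. Call a live decoy *active* if $\pi_b(e)<0$. Let $A$ count the active decoys. Let $B$ count the cells at which $\pi_b$ has an entry $\pm1$.

Add a random decoy $e$ to $G$. It is live with probability $z_T^{r(r-1)}+o(1)$. With probability $z_T^{r^2}+o(1)$, all its cells were already in $K$. In that case no height truncated at $T$ changes, and neither does $K$.

The $r^2$ constraints of these cells can be partitioned into $r$ possible decoys by cyclic shifts. The values of $\pi_b$ on these $r$ decoys sum to zero. So with conditional probability at least $1/r$, the old minimiser has $\pi_b(e)\ge0$. It then remains the minimiser, and $e$ is not active. Hence, uniformly in $b$,
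$$\mathbb EA\le\bigl(\lambda z_T^{r(r-1)}(1-z_T^r/r)+o(1)\bigr)N.\tag{8}$$

The map $g\mapsto\pi_b$ is Lipschitz. Fix the active decoys and the entries equal to $\pm1$. Where this pattern occurs, $\pi_b$ solves the corresponding quadratic problem with equality constraints. The Jacobian of that solution is positive semidefinite. It fixes every direction that is supported on the remaining cells of $K\setminus Z$ and vanishes on the active decoys. So almost everywhere the divergence of $\pi_b$ is at least $(r-1)(|K\setminus Z|-B)-A$. Gaussian integration by parts equates the expected divergence with $\mathbb E\langle\pi_b,g\rangle$. Thus
$$\mathbb E\langle\pi_b,g\rangle+(r-1)\,\mathbb EB\ \ge\ \bigl((r-1)(1-\varepsilon)z_T^r-o(1)\bigr)N-\mathbb EA.\tag{9}$$

By (8) and continuity, the right side is at least a positive constant times $N$, provided that at $\lambda=\lambda_r$
$$\lambda z^{d-1}(1-z^r/r)<r-1.\tag{10}$$
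At $\lambda_r$, the number $y=\lambda z^d$ is the positive solution of $\exp(y)=1+dy$. Moreover $z=1-1/(1+dy)$ and $\lambda z^{d-1}=y+1/d$.

- For $r=3$, we have $2.3<y<2.35$ and $z>0.9$. The left side of (10) is below $2.6\cdot0.757<2$.
- For $r\ge4$, we have $3<y<r-\frac12$. The upper bound follows from $\exp(r-\frac12)>1+(r-1)^2(r-\frac12)$, which holds for $r=4$ and then by induction. So $z^r\ge1-r/(1+3d)\ge\frac67$. The left side of (10) is below $(r-\frac13)(1-\frac6{7r})<r-1$.

Since $B\le\|\pi_b\|^2$, (9) and Cauchy–Schwarz give $\mathbb E\|\pi_b\|^2\ge c'N$, with $c'>0$ depending only on $r$. Letting $b\to\infty$ gives the same bound for $\pi$. The entries of $\pi$ are bounded and sum to zero at each cell, so the lemma follows. ∎

Fix $\lambda=\lambda_r^+>\lambda_r$, $\varepsilon$ and $T$ such that Lemma 20 applies and
$$z_T^{r-1}-c/2<z_-^{r-1}.\tag{11}$$
This is possible because $z$ and $z_-$ merge at $\lambda_r$.

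### C.2 A Positive Potential

**Lemma 21** *Add a random decoy $e_0$ to $G$, and let $\pi$ be the projection for the enlarged model. For every $\zeta>0$ there is a $\zeta'>0$ with the following property. Let $\mathcal B$ be an event that is determined by a bounded neighbourhood of $e_0$, implies that $e_0$ is live, and has limiting probability at least $\zeta$. Then*
$$\liminf_{N\to\infty}\Pr[\mathcal B\text{ and }\pi(e_0)\ge\zeta']\ge\zeta'.$$

*Proof.* Explore $t$ generations from $e_0$, whose cells form generation 0. Whp the result is a tree. The cells of generations below $t$ are *inner*. Each cell of generation $t$ is reached through one constraint, its *entry*.

Delete the inner cells and their decoys to obtain $G'$. Let $\pi'$ be its projection, with the same Gaussians and pins. Given the explored tree, $G'$ is again an auxiliary model. By symmetry, we may generate it first and then place the entries uniformly at distinct cells.

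Let $\mathcal G$ be the event of Lemma 20 for $\pi'$. The neighbourhood statistics of $G'$ converge in probability, so $\Pr[\mathcal B\cap\mathcal G]\ge c\zeta-o(1)$.

*Step 1: slack propagates.* An entry is *high* if $\pi'\ge c$ there. It is *dead* if its owner has another constraint of height below $T$ in $G'$. No entry is both. A cell of generation $t$ is *soft* if its entry is high or dead. An inner cell is soft if it has a constraint, other than the one through which it was reached, in which every decoy has a soft cell of the next generation.

On $\mathcal G$, each cell of generation $t$ fails to be soft with probability at most $z_T^{r-1}-c+o(1)$, asymptotically independently. A failure probability $y^{r-1}$ in one generation becomes $f(y)^{r-1}$ in the preceding one. By (11), these probabilities tend to zero. So we can choose $t$, depending only on $\zeta$, such that the probability of $\mathcal G$ with no soft cell in $e_0$ is below $c\zeta/4$.

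*Step 2: extra pins preserve high entries.* Let $Y$ be the union of the balls of radius $T+1$ in $G'$ around the owners of the entries that are not high. Let $\pi''$ be the projection for $G'$ with pins $Z\cup Y$. We claim that whp $\pi''\ge c/2$ at every high entry.

Fix an index set $I$ of entries, and let $Y_I$ be the union of their balls. Given $G'$, the law of $Z\cup Y_I$ has a density with respect to that of $Z$. This density is the average of $\varepsilon^{-|Y_I|}\mathbf 1[Y_I\subseteq Z]$ over the placements of these entries. The size of $Y_I$ is bounded in probability, and two random placements give disjoint sets whp. By truncation and a second moment, the density tends to 1 in $L^1$.

The squared distance from $g$ to its projection increases with the pins and is at most $\|g\|^2$. So pinning $Y_I$ increases it by $o(N)$ in expectation. By convexity, this increase bounds the squared distance between the two projections. The entries outside $I$ are placed uniformly, so their values change by $o(1)$ in probability. The number of entries is bounded in probability, so a union bound over $I$ proves the claim.

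*Step 3: a local modification.* For some constant $L$ depending only on $\zeta$, the following hold together with probability at least $c\zeta/2$:

- $\mathcal B$ and the claim of Step 2 hold;
- $e_0$ has a soft cell;
- the ball of radius $t+T+2$ around $e_0$ is a tree with at most $L$ cells.

Choose a soft cell of $e_0$. Recursively, at each chosen inner cell, choose a constraint that witnesses softness, and choose a soft child in each of its decoys. Put $a_i=\frac c2r^{i-t}$. The *target* of a chosen inner cell of generation $i$ is $-(r-1)a_i$ on its chosen constraint and $a_i$ on its other constraints.

Now pin $Y$ and all inner cells that were not chosen. Unpin the chosen inner cells. Resample their Gaussians, conditioned to lie within $a_0/(2r)$ of their targets.

Consider the potential that equals $\pi''$ on $G'$, equals $g$ on the chosen inner cells in $K$, and is zero elsewhere. We check that it is nonnegative on the live decoys of the enlarged model.

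- A live explored decoy has no dead entry. If it lies in a chosen constraint, its value is at least $a_{i+1}-(r-1)a_i-a_0/2>0$. Otherwise all its terms are nonnegative. In particular, $e_0$ has value at least $a_0/2$.
- A high entry already had height at least $T$ in $G'$. So every cell of $G'$ that newly enters $K$ lies in $Y$, as does the support of every newly live decoy of $G'$. Such decoys have value zero.
- The other live decoys were live in $G'$, where $\pi''$ is feasible.

Every feasible potential for the enlarged model restricts to a feasible potential for $G'$. Our potential is closest to $g$ both on $G'$ and on the inner cells. Hence it is the projection.

The modification affects at most $L$ cells in a ball determined by the graph. Given the graph, the modified law of $(g,Z)$ has bounded density with respect to the original law. The bound does not depend on $N$ or $\mathcal B$. This proves the lemma. ∎

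**Lemma 22** *There is a potential $\Pi$ on $\mathbb T$, given by a measurable isomorphism-invariant rule, such that almost surely $\Pi(e)>0$ for every live decoy $e$.*

*Proof.* Along a subsequence, $(G,\pi)$ has a local limit $(\mathbb T,\pi)$. Put $\Pi=\mathbb E[\pi\mid\mathbb T]$. This is a potential, and it is nonnegative on live decoys.

Root the tree at a decoy $e_0$. Suppose that the event "$e_0$ is live and $\Pi(e_0)=0$" has probability $2\zeta>0$. On this event $\pi(e_0)=0$ almost surely. Approximate it within $\min\{\zeta,\zeta'/2\}$ by a local event $\mathcal B$ that implies that $e_0$ is live. This contradicts Lemma 21. ∎

### C.3 Rare Sets

In a puzzle we can only use a local approximation of $\Pi$. We must show that a fractional solution cannot concentrate on the places where this approximation fails.

A *bare path* is a path all of whose vertices have degree 2. A *thicket* is a nonempty graph of minimum degree at least 2 with no bare path on 8 vertices.

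**Lemma 23** *There is an $\varepsilon_0>0$ with the following property. Let $U$ be a set of cells defined by a property of bounded neighbourhoods that has probability at most $\varepsilon_0$ in $\mathbb T$. Then almost surely the incidence graph of the decoys of $\mathbb T$ with support in $U$ contains no thicket.*

*Proof.* Prune this graph in rounds. Each round deletes all vertices of degree at most 1 and all vertices on bare paths with 8 vertices. A thicket survives every round. If the density of survivors tends to zero, we are done.

Otherwise, for large $t$, round $t+1$ deletes an arbitrarily small fraction of the survivors of round $t$. Each round is local, so whp the same holds in $G$. Consider the surviving graph in $G$. Apart from this small fraction and $o(N)$ vertices on short cycles, each vertex has degree at least 3 or lies on a maximal bare path with at most 7 vertices. Summing degrees, its $V$ vertices span at least $(1+c_1)V$ edges, for an absolute constant $c_1\in(0,1)$.

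Let $E$ be its decoys. Restoring their remaining cells and incidences does not decrease the number of edges minus the number of vertices. So these decoys have their supports in a set $D\subseteq U$ with $|D|\le(r-1-c_1)|E|$. Whp $|D|\le2\varepsilon_0N$.

However, the expected number of $s$-sets in $G$ that contain $s/(r-1-c_1)$ supports is at most
$$\bigl(C\,(s/N)^{c_1/(r-1-c_1)}\bigr)^s,$$
where $C$ depends only on $r$ and $\lambda$. For small $\varepsilon_0$, the sum over $1\le s\le2\varepsilon_0N$ is $o(1)$. This is a contradiction. ∎

Choose $0<\tau<1$ such that the root of $\mathbb T$ lies in the support of a live decoy with $\Pi(e)<\tau$ with probability below $\varepsilon_0/2$. Choose $j$ with
$$(r+1)(3/4)^j<\tau/16.\tag{12}$$
Let $\Pi_R$ be, at each cell, the conditional expectation of $\Pi$ given the ball of radius $R$ around that cell.

Call a live decoy *weak* if $\Pi_R(e)<\tau/2$, and *faulty* if $\Pi_R(e)<-\tau/32$. Let $U$ consist of the supports of weak decoys and all cells within distance $j$ of the support of a faulty decoy. By martingale convergence and Lemma 22, we can fix $R\ge T$ such that $U$ has probability at most $\varepsilon_0$.

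We now return to the puzzle of density $\lambda_r^+$. A blank is a *defect* if it lies in $X$ or is not $R$-normal. Let $\pi$ be zero on clues and defects, and let it be given by $\Pi_R$ elsewhere. Declare open decoys with a defect in their support faulty, and classify the other live decoys as above. Define $U$ by the same rule. Note that $X\subseteq U$.

**Lemma 24** *Whp, $\psi(X\cup D)\le\psi(X)$ for every $D\subseteq U\setminus X$.*

*Proof.* Take a minimal counterexample $D$. By the choice of $X$, some component $Y$ of $X\cup D$ has more than $n^\delta$ cells. By minimality and (4), every subset $D'\subseteq Y$ meets at least $\frac34|D'|$ supports inside $Y$.

Let $\Theta$ be the incidence graph of these supports, with the cells of degree 1 removed. A proper decoy has degree at least 2 in $\Theta$, since otherwise two cells would meet only one support. Two proper decoys of degree 2 cannot share a cell of degree 2, since then three cells would meet only two supports. So, away from improper decoys, $\Theta$ has no leaves and no bare path on 4 vertices.

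Take a connected set $E$ of $s=\lceil\log^2n\rceil$ decoys of $\Theta$, together with their neighbours in $\Theta$. Call such a neighbour an *exit* if it is adjacent to a decoy of $\Theta$ outside $E$. By Lemma 11, the cycle rank of this subgraph and its number of improper decoys are at most $2\gamma s$. Every leaf, and every bare path on 4 vertices, involves an exit or an improper decoy. Counting degrees, there are at least $c_2s$ exits when $\gamma$ is small, for an absolute constant $c_2>0$.

At each exit, choose a constraint through which $\Theta$ continues. Apply Lemma 13 with a large depth $T_1$ and sufficiently small $\gamma$. At least $c_2s/2$ of the chosen constraints remain. Their branches are clean and avoid $X$ outside their roots.

In each of these branches, $\Theta$ continues as a tree with no leaves and no bare path on 4 vertices before depth $T_1$. Put $R'=R+j+3$. The supports of its decoys between depths $R'$ and $T_1-R'$ lie in $U$. No defect is close enough to be the reason, so this membership is determined by the branch exactly as in $\mathbb T$. Call a branch *rich* if it contains such a tree.

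Let $w$ be the probability that a branch of $\mathbb T$ is rich. If a branch is rich at every depth, König's lemma gives an infinite such tree. The part below any sufficiently deep branching vertex is a thicket with supports in $U$. By Lemma 23, $w\to0$ as $T_1\to\infty$.

By (3) and Lemma 14, the probability that some $W(E)$ has $c_2s/2$ clean rich branches is at most
$$n^{O(1)}C^s(w+o(1))^{c_2s/2}.$$
Here $C$ does not depend on $T_1$. For large $T_1$, the bound is $o(1)$. ∎

*Proof of Theorem 7.* Further clues only remove fractional solutions. So it suffices to treat $\lambda=\lambda_r^+$.

Let $x$ be a fractional solution. Decoys that are not open have weight zero. Let $\mathcal O$ be the set of open decoys whose support is not inside $X$. For $F\subseteq\mathcal O$, write $x(F)$ for its total weight. Let $F^+$ be the set of decoys in $\mathcal O$ whose support meets a support of $F$.

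Suppose the supports of $F$ lie in $U$. Let $D$ be their union minus $X$. A decoy of weight greater than $y$ has $1-x_v>y$ at every cell of its support. Apply Lemma 24 to $\{v\in D:1-x_v>y\}$ and integrate over $y$. This gives
$$x(F)\le\tfrac34\sum_{v\in D}(1-x_v)\le\tfrac34\,x(F^+).$$
The second inequality holds because every cell and every decoy lies in exactly $r$ constraints.

Put $S=x(\mathcal O)$. The weak decoys have weight at most $\frac34S$. Applying the inequality $j$ times, the faulty decoys in $\mathcal O$ have weight at most $(3/4)^jS$. By Lemma 17, an open decoy that is neither live nor faulty has weight zero. Finally, $\pi$ vanishes on decoys with support inside $X$. So (2) and (12) give
$$0=\sum_{e\in\mathcal O}x_e\,\pi(e)\ \ge\ \Bigl[\frac\tau2\Bigl(\frac14-(3/4)^j\Bigr)-\frac\tau{32}-r(3/4)^j\Bigr]S\ \ge\ \frac\tau{32}\,S.$$
Hence $S=0$, and $x_v=1$ for every blank $v\notin X$. Since $|X|=o(h)$, the theorem follows. ∎
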